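# On the first-order constraints that have unique subset repairs and survive contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some integrity constraints make repairing easy: a database has a single maximal consistent subset, found by discarding violations until none is left. Abriola, Cifuentes, Martínez, Pardal and Pin showed that positive Reg-GXPath node constraints on data-graphs are of this kind, and that they survive the merging of nodes with equal data values. We prove a converse for finite databases over a finite set of data values. A first-order constraint always has a unique subset repair and survives merging if and only if it is equivalent to a finite set of disjunctive LAV dependencies. The two semantic properties therefore guarantee a polynomial-time repair algorithm. If the constraint also survives the insertion of facts, it is equivalent to $\forall x\,\varphi$ with $\varphi$ existential positive, which extends Rossman's finite homomorphism preservation theorem. For star-free Reg-GXPath, adding closure under connected components yields exactly the positive node constraints. We also show that the analogous statement for path constraints is false, and that uniqueness alone does not give tractability unless P = UP.

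## 1 Introduction

When a database violates its integrity constraints, one can replace it by a consistent database that differs from it minimally, called a *repair* (Arenas, Bertossi, & Chomicki, 1999). Abriola et al. (2022) studied repairs of data-graphs under constraints written in the navigational language Reg-GXPath (Libkin, Martens, & Vrgoč, 2016). Finding a non-empty subset repair turned out to be NP-hard in every fragment they considered except one, the positive node constraints.

Their algorithms exploit two properties of that fragment. The first is monotonicity, which makes consistency stable under unions and hence makes the subset repair unique. The second is that nodes with the same data value can be contracted without losing consistency. They observe that the language could be enlarged as long as monotonicity is kept. This raises the question of how far one can go: which constraints have these properties?

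Consider a database of submissions and reviewers.

- "Every assigned reviewer has an affiliation or a recommendation" has both properties. Each fact demands the presence of one of several patterns, so this is a *disjunctive local-as-view (LAV) dependency*.
- "Every submission has at most one editor" admits several repairs.
- "Every submission has two distinct reviewers" admits one repair, but may fail when two reviewer records are merged.

We show that every first-order constraint with both properties can be rewritten in the style of the first example, however it nests its quantifiers and negations. The difficulty is that databases are finite. Most classical preservation theorems fail on finite structures (Tait, 1959; Ajtai & Gurevich, 1987). The best-known exception is the homomorphism preservation theorem of Rossman (2008), which is a special case of our result.

Our contributions, all for a finite set of data values, are these:

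- A first-order constraint has unique subset repairs and is closed under contractions exactly when it is equivalent to finitely many disjunctive LAV dependencies. If it is also closed under insertions, one sentence $\forall x\,\varphi$ with $\varphi$ existential positive suffices (Theorem 5).
- A set of star-free Reg-GXPath constraints is equivalent to positive node constraints exactly when it has these three properties and is closed under connected components (Theorem 11).
- The result does not extend from nodes to pairs of nodes (Theorem 12). Without contractions, computing a unique repair can be as hard as any problem in UP (Theorem 13).

Section 2 fixes the notation and Section 3 presents the results. Sections 4 and 5 discuss related work and conclusions. Three technical lemmas are proved in the Appendix.

## 2 Definitions

Fix a finite schema $\sigma$ of relation symbols of positive arity and a finite non-empty set $\Sigma_n$ of data values. A *structure* has a non-empty set of nodes, a set of facts $R(\bar a)$ with $R\in\sigma$, and exactly one data value on each node. A *database* is a finite structure. It is a *data-graph* if all symbols are binary. When $|\Sigma_n|=1$, databases are ordinary finite relational structures. *Homomorphisms* preserve facts and data values.

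First-order formulas may use equality and the unary tests $c^=(x)$ for $c\in\Sigma_n$. A formula is *existential positive* if it is built from atoms, true and false using $\wedge,\vee,\exists$. The *guarded negation fragment* GNFO also allows $\gamma\wedge\neg\varphi$, where the atom $\gamma$ (possibly $x=x$) contains all free variables of $\varphi$.

**Theorem 1** (Bárány, ten Cate, & Segoufin, 2015). *Every satisfiable GNFO sentence has a finite model.*

This applies to our structures, since GNFO can say that each node has exactly one data value.

The path and node expressions of Reg-GXPath are

$$\alpha,\beta ::= \epsilon\mid \_\mid a\mid a^-\mid[\varphi]\mid\alpha.\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\overline{\alpha}\mid\alpha^{n,m}$$

$$\varphi,\varphi' ::= \neg\varphi\mid\varphi\wedge\varphi'\mid\varphi\vee\varphi'\mid\langle\alpha\rangle\mid c^=\mid c^{\neq}\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle .$$

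Path expressions denote binary relations in the usual way, with $\epsilon$ the identity, $\_$ any edge, and $[\varphi]$ the identity restricted to $\varphi$. A node satisfies $\langle\alpha\rangle$ if it has an $\alpha$-successor. It satisfies $\langle\alpha=\beta\rangle$ (respectively, $\langle\alpha\ne\beta\rangle$) if it has an $\alpha$-successor and a $\beta$-successor with equal (respectively, different) values. An expression is *positive* if it uses neither $\neg$ nor complement, and *star-free* if it does not use $^*$.

**Consistency.** A database is *consistent* with a first-order constraint if it satisfies it. A node expression used as a constraint must hold at every node, and a path expression at every pair of nodes. Two constraints are *equivalent* if they have the same consistent databases.

**Definition 2.** A *disjunctive LAV dependency* is a sentence $\forall\bar x\,(\gamma(\bar x)\to\varphi(\bar x))$, where $\varphi$ is existential positive and $\gamma$ is either $x=x$ or an atom $R(\bar x)$ with distinct variables. In the first case it is a *node dependency*.

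**Repairs.** We write $A\subseteq B$ if all nodes and facts of $A$ belong to $B$, with the same data values. A *subset repair* of $B$ is a maximal consistent $A\subseteq B$, where the empty subset counts as consistent. The problem ∃SUBSET-REPAIR asks whether there is a non-empty subset repair.

The *union* of two databases is defined when they agree on the values of their common nodes. We call $B$ a *contraction* of $A$ if some homomorphism $A\to B$ is onto on nodes and on facts. An *insertion* adds facts on existing nodes. A constraint is *closed* under an operation if its class of consistent databases is.

**Observation 3.** *Every database has a unique subset repair if and only if the constraint is closed under unions.*

Indeed, under closure the union of all consistent subsets is the only repair. Conversely, if $A$ and $B$ are consistent, a unique repair of $A\cup B$ contains both and so equals $A\cup B$.

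We treat two cases together. In the *general case*, the *items* of a structure are its nodes and facts. In the *node case*, they are its nodes only.

**Observation 4.** *Let a constraint be closed under unions and contractions, and in the node case also under insertions. If every item of a database $B$ is the image of an item under a homomorphism from a consistent database, then $B$ is consistent.*

To see this, take the disjoint union of these consistent databases, contract it onto its image in $B$, and in the node case insert the missing facts.

## 3 Characterizing the constraints

### 3.1 First-order constraints

**Theorem 5.** *For a first-order sentence $\psi$, the following are equivalent:*

1. *Every database has a unique subset repair with respect to $\psi$, and $\psi$ is closed under contractions.*
2. *$\psi$ is equivalent to a finite set of disjunctive LAV dependencies.*

*Moreover, $\psi$ is equivalent to a single node dependency if and only if it satisfies (1) and is closed under insertions.*

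**Corollary 6.** *For each fixed first-order constraint satisfying (1), the subset repair can be computed in polynomial time.*

*Proof.* Existential positive formulas are monotone, so a node or fact that violates a dependency lies in no consistent subset. Delete it, together with the incident facts if it is a node, and repeat. ∎

Theorem 5 contains Rossman's theorem. Let $|\Sigma_n|=1$ and let $\psi$ be preserved under homomorphisms between databases. Then $\psi$ is equivalent to a node dependency $\forall x\,\varphi$. A database satisfies $\psi$ exactly when $\varphi$ holds at an added isolated node, and this is an existential positive property of the database.

The proof of Theorem 5 has two stages. First we glue copies of a database so that $\psi$ can observe only guarded negation properties of the original. Then we remove the remaining negations. The first stage needs some vocabulary.

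Let $w\ge1$ bound the arities in $\sigma$. A *complex* is a non-empty set of nodes with a family of subsets of size at most $w$, called *faces*, that contains the singletons and is closed under subsets. A *face tuple* lists a face, possibly empty, without repetition. The relation $F_j$ consists of the face tuples of length $j$. A *map* between complexes sends face tuples to face tuples.

A *decoration* consists of finitely many relations $P\subseteq F_j$, with $1\le j\le w$. It is *pulled back* along a map $\pi$ by putting a face tuple $\bar z$ in $P$ exactly when $\pi(\bar z)$ is in $P$. The *literals* are
$$x=y,\qquad F_j(\bar x),\qquad P(\bar x),\qquad F_j(\bar x)\wedge\neg P(\bar x).$$
*Basic* formulas are built from literals using $\wedge,\vee,\exists$.

**Lemma 7.** *Let $\Phi$ be a finite set of first-order formulas about decorated complexes. There are Boolean combinations $\theta^\circ$ of basic formulas, for $\theta\in\Phi$, with the following property. Every finite complex $X$ is an induced subcomplex of a finite complex $Z$ with a map $\pi:Z\to X$ fixing $X$, such that under every decoration of $X$, pulled back to $Z$,*
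$$X\models\theta^\circ(\bar a)\iff Z\models\theta(\bar z)\text{ for some }\bar z\text{ with }\pi(\bar z)=\bar a .$$

We will glue copies of $Z$ along faces. A *block structure* is a possibly infinite decorated complex with a second sort of *blocks*, each containing a non-empty set of nodes. Distinct nodes are *adjacent* if they share a block. Paths, cycles and cliques in a block structure refer to this adjacency.

*Local formulas* and *block formulas* are defined by mutual induction.

- A local formula is a first-order formula in the symbols $F_j$, the decoration, and symbols $P_\eta$ for earlier block formulas $\eta(x_1,\dots,x_j)$ with $1\le j\le w$. The symbol $P_\eta$ denotes the face tuples satisfying $\eta$.
- If $\theta(\bar x)$ is local, then $\Diamond\theta(\bar x)$ is a block formula. It holds of $\bar a$ if some block contains $\bar a$ and, as an induced substructure, satisfies $\theta(\bar a)$.

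Let $T$ be the first-order theory of block structures with the following axioms.

- **(T1)** Every face and every finite clique lies in a block. Distinct blocks meet in a face.
- **(T2)** There is no induced cycle of length at least 4.
- **(T3)** For all local $\theta$ and all $k,\ell$: if a face tuple $\bar a$ satisfies $\Diamond\theta$, there are blocks $B_1,\dots,B_k$ that contain $\bar a$ and satisfy $\theta(\bar a)$, such that for $i\neq j$ no path of length $0,\dots,\ell$ avoiding $\bar a$ joins $B_i\setminus\bar a$ to $B_j\setminus\bar a$.

**Lemma 8.** *Modulo $T$, every first-order sentence about decorated complexes is equivalent to a Boolean combination of block sentences.*

**Lemma 9.** *Let $\pi:Z\to X$ be a map of finite complexes and let $T_0\subseteq T$ be finite. There is a finite complex $Y$ with a map $\rho:Y\to X$ and finitely many blocks, each block $B$ being the image of an embedding $\iota_B:Z\to Y$ with $\rho\iota_B=\pi$, such that:*

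1. *For face tuples $\bar y$ of $Y$ and $\bar z$ of $Z$ with $\rho(\bar y)=\pi(\bar z)$, some block has $\iota_B(\bar z)=\bar y$.*
2. *Under any decoration pulled back from $X$, we have $Y\models T_0$, every $P_\eta$ is also pulled back from $X$, and for face tuples $\bar y$,*
$$Y\models\Diamond\theta(\bar y)\iff Z\models\theta(\bar z)\text{ for some face tuple }\bar z\text{ with }\pi(\bar z)=\rho(\bar y).$$

The three lemmas are proved in the Appendix. Together they complete the first stage.

**Lemma 10.** *For every first-order sentence $\psi$ there is a GNFO sentence $\chi$ with the following property. Every database $X$ is a contraction of a database $Y$ that is a union of isomorphic copies of $X$ and satisfies $Y\models\psi\iff X\models\chi$.*

*Proof.* View a database as a complex whose faces are the sets of size at most one and the sets of nodes contained in a fact. For each symbol or data test $R$ of arity $k$ and each surjection $\kappa:[k]\to[j]$, decorate it with the set of face tuples $(a_1,\dots,a_j)$ such that $R(a_{\kappa(1)},\dots,a_{\kappa(k)})$ holds. The original relations are definable from this decoration, so $\psi$ becomes a sentence about decorated complexes.

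By Lemma 8 and compactness, $\psi$ is equivalent modulo a finite $T_0\subseteq T$ to a Boolean combination of block sentences. Let $\Phi$ contain $F_{|\bar x|}(\bar x)\wedge\theta(\bar x)$ for every $\Diamond\theta(\bar x)$ that occurs in this combination at any depth. Here the symbols $P_\eta$ count as decoration symbols, and $F_0$ is true. Given $X$, take $Z$ from Lemma 7 and then $Y$ from Lemma 9.

By these two lemmas, such a $\Diamond\theta$ holds at a face tuple $\bar y$ of length $j$ exactly when $X$ satisfies $F_j\wedge(F_j\wedge\theta)^\circ$ at $\rho(\bar y)$. This formula does not depend on $X$.

The relation $F_j$ is definable in GNFO, and if $\varphi(\bar x)$ is definable in GNFO then so is $F_j(\bar x)\wedge\neg\varphi(\bar x)$. For $j\le1$ this is immediate. For $j\ge2$, a fact containing $\bar x$ guards both $\neg\varphi$ and the inequalities between the variables. By induction on nesting, all the formulas $F_j\wedge(F_j\wedge\theta)^\circ$ are therefore expressible in GNFO. Substituting them for the block sentences gives $\chi$.

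Finally, read $Y$ as a database. By Lemma 9(1) with $\bar z=\rho(\bar y)$, every node and fact of $Y$ lies in a copy $\iota_B(X)$ of $X$. The homomorphism $\rho$ sends each of these copies onto $X$. ∎

*Proof of Theorem 5.* Dependencies are closed under unions and contractions, because each instance of a body comes from one of the original databases and homomorphisms preserve heads. Node dependencies are also closed under insertions.

For the converse, assume the closure properties and take $\chi$ from Lemma 10. Unions and contractions give $X\models\psi\iff Y\models\psi$, so $\psi$ and $\chi$ are equivalent on databases. Let $\Theta$ be the set of dependencies (node dependencies, in the node case) that hold in all models of $\chi$, finite or infinite. By compactness it suffices to prove $\Theta\models\chi$. Note that a finite conjunction of node dependencies is again one.

Suppose that $B\models\Theta\wedge\neg\chi$, with $B$ $\omega$-saturated.

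*Covering the items of $B$.* Let $\gamma(\bar b)$ be an item of $B$. The theory
$$\{\chi,\gamma(\bar c)\}\cup\{\neg\varphi(\bar c):\varphi\text{ existential positive},\ B\not\models\varphi(\bar b)\}$$
is consistent, since otherwise $\Theta$ would contain a dependency that fails at $\bar b$. By saturation, a countable model of it maps homomorphically to $B$ with $\bar c\mapsto\bar b$. Thus every item of $B$ is the image of an item from a model of $\chi$. To use Observation 4, we must make all these structures finite.

*A normal form.* Repeatedly replace an innermost subformula $\gamma(\bar x)\wedge\neg\varphi$ of $\chi$ by a new atom $N(\bar x)$. Each time, record the rules $N(\bar x)\to\gamma$ and $\gamma\to N(\bar x)\vee\varphi$, and forbid $\exists\bar x\,(N(\bar x)\wedge\varphi)$. When an existential positive sentence $\chi'$ remains, record the rule $x=x\to\chi'$.

Let $\nu$ be the disjunction of the forbidden sentences, and let $k$ be its number of quantifiers. The models of $\chi$ are the reducts of the class $\mathcal M$ of structures that satisfy all the rules and $\neg\nu$.

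A *guarded tuple* lists, without repetition, a single node or the nodes of a fact. Its *type* is the set of existential positive formulas with at most $k$ quantifiers that it satisfies. There are finitely many types.

A *patch* is a finite induced substructure $D$ of some $A\in\mathcal M$, with a distinguished guarded tuple called its *root*, such that $D$ satisfies every rule instance whose body lies within the root. Each guarded tuple of $D$ is labelled by its type in $A$. There is a bound $d$ such that every guarded tuple of every $A\in\mathcal M$ is the root of a patch with at most $d$ nodes. We use only these patches, of which there are finitely many up to isomorphism.

*Making $B$ finite.* Introduce a symbol $L_t$ for each type $t$. A *placement* of a patch is a homomorphism for the original vocabulary that sends tuples labelled $t$ into $L_t$. Let $\lambda$ say that:

- every item is the image of an item under a placement of some patch;
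- every tuple in $L_t$ is the image of the root under a placement of some patch with root type $t$.

These conditions are dependencies, so $\lambda$ is in GNFO. It holds in $B$ if $L_t$ collects the images of all guarded tuples of type $t$ under homomorphisms from reducts of members of $\mathcal M$. By Theorem 1 there is a finite $B_0\models\lambda\wedge\neg\chi$.

*Covering the items of $B_0$.* Fix an item of $B_0$ and start with a placed patch that covers it. For each guarded tuple of each patch obtained so far, attach a fresh placed patch whose root has the same type and the same image, identifying the root with that tuple. Equal types ensure that the two patches have the same facts on the shared nodes. The union $A_\infty$ of this tree of patches maps homomorphically to $B_0$ and covers the item. It satisfies the rules, since every instance of a body lies within a root.

To see that $A_\infty\models\neg\nu$, consider a finite subtree with top patch $D\subseteq A\in\mathcal M$, and a set $U$ of at most $k$ of its nodes. We claim that the restriction of the subtree to $D\cup U$ maps homomorphically to $A$, fixing $D$.

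We use induction on the height. Let a child patch $D_i\subseteq A_i$ have root $\bar c_i$, and let $U_i$ be the part of $U\setminus D$ in its subtree. By induction, the restriction of that subtree to $\bar c_i\cup U_i$ maps to $A_i$, fixing $\bar c_i$. Since $\bar c_i$ has the same type in $A_i$ and in $A$, this restriction also maps to $A$, fixing $\bar c_i$. These maps and the identity on $D$ combine to prove the claim.

A match of $\nu$ in $A_\infty$ would thus give one in a member of $\mathcal M$. Hence $A_\infty\models\chi$.

Finally, use one unary symbol for each node of $B_0$. A GNFO sentence can state that $\chi$ holds and that these symbols define a homomorphism to $B_0$ covering our item. This sentence is satisfiable, so it has a finite model. Every item of $B_0$ is therefore covered by a consistent database. Observation 4 gives $B_0\models\chi$, a contradiction. ∎

### 3.2 Reg-GXPath constraints

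Theorem 5 allows arbitrary patterns in the heads of dependencies. To return to Reg-GXPath, we must make the patterns connected and of treewidth at most two. Both notions refer to the underlying simple undirected graph.

**Theorem 11.** *Let $\Sigma_n$ be finite and let $\mathcal R$ be a finite set of star-free Reg-GXPath node and path constraints. The following are equivalent:*

1. *Every data-graph has a unique subset repair, and $\mathcal R$ is closed under contractions, insertions and taking connected components.*
2. *$\mathcal R$ is equivalent to a finite set of positive node constraints.*
3. *$\mathcal R$ is equivalent to one positive star-free node constraint.*

*Proof.* Clearly (3) implies (2). Also (2) implies (1), because a positive node expression is preserved by homomorphisms and inspects only the component of its node.

Assume (1). As $\Sigma_n$ is finite, data comparisons can be expanded into disjunctions over data values. The standard translation then turns $\mathcal R$ into a first-order sentence with three variables. By Theorem 5 it is equivalent to a node dependency $\forall x\,\varphi$.

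*Connectedness.* A GNFO sentence can say that $\forall x\,\varphi$ holds but fails in the restriction to a unary predicate that is a non-empty union of components. This sentence has no finite model, so by Theorem 1 it has no model. Hence components of arbitrary models of $\forall x\,\varphi$ are again models.

A *pattern* is a connected data-graph with a distinguished node. It holds at $x$ if it has a homomorphism sending that node to $x$. Let $\Theta$ consist of the consequences $\forall x\,\varphi'$ of $\forall x\,\varphi$ in which $\varphi'$ is a finite disjunction of patterns.

Let $b$ be a node of an $\omega$-saturated model $B$ of $\Theta$. By compactness, some countable model of $\forall x\,\varphi$ has a node $a$ such that every pattern holding at $a$ also holds at $b$. The component of $a$ satisfies $\varphi(a)$ and maps to $B$ with $a\mapsto b$. Thus $\Theta\models\forall x\,\varphi$. A conjunction of patterns is either unsatisfiable or a pattern. So by compactness we may assume that $\varphi$ is a disjunction of patterns, each with at most $q$ nodes for some $q$.

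*Treewidth.* Let $\varphi'$ be the disjunction of all patterns $(C,c)$ that have at most $q$ nodes, have treewidth at most two, and satisfy $C\models\varphi(c)$. Then $\varphi'$ implies $\varphi$. Suppose that $\varphi'$ fails at a node $v$ of a consistent data-graph $G$.

Consider pairs $(H,h)$ with $H$ consistent and $h:H\to G$ a homomorphism whose image contains $v$. A *witness* is a connected $C\subseteq H$ with at most $q$ nodes that satisfies $\varphi$ at some preimage of $v$. Every pair has a witness. Every witness has treewidth at least three, so it contains a subdivision of $K_4$. Choose $(H,h)$ to maximize the least number $s$ of nodes in a witness.

Let $\mathcal K$ be the set of subdivisions of $K_4$ in $H$. For a choice $r$ of one node $r_K$ in each $K\in\mathcal K$, define a data-graph $H_r$ as follows.

- Its nodes are pairs $(u,\xi)$, where $u\in H$ and $\xi$ assigns a bit to each pair $(K,e)$ with $e$ an edge of $K$ at $u$. For each $K$ containing $u$, these bits must have odd sum if $u=r_K$ and even sum otherwise.
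- The node $(u,\xi)$ has the data value of $u$.
- The labels from $(u,\xi)$ to $(u',\xi')$ are those from $u$ to $u'$ if $\xi$ and $\xi'$ agree on all pairs $(K,\{u,u'\})$. Otherwise there are none.

Define $H_0$ in the same way with all sums even.

The data-graph $H_0$ is consistent. Given a node $(u,\xi)$, each $K$ has zero or two edges at $u$ with bit 1, and any two such edges lie on a cycle of $K$. Giving bit 1 exactly to the edges of these cycles defines a homomorphism $H\to H_0$ that covers $(u,\xi)$. So Observation 4 applies.

Since each $K$ has treewidth three, a robber evades three cops on it (Seymour & Thomas, 1993). Let $r_K$ be a winning initial position. We show that Duplicator wins the three-pebble game on $H_r$ and $H_0$.

Flipping the $K$-bits along a path of $K$ that starts at the odd node is an isomorphism. It moves the odd node to the other end of the path and fixes every $(u,\xi)$ with $u$ off the path. Duplicator maintains an isomorphism $H_r\to H_{r'}$ under which corresponding pebbles lie on identical pairs $(u,\xi)$, with $u$ different from every $r'_K$. When Spoiler moves a pebble, she treats the first coordinates of the pebbles as cops and moves each $r'_K$ as the robber would, along a path avoiding the other two cops. The fibres over the new cop then coincide in the two graphs, so she can answer. Edges depend only on the pairs $(u,\xi)$, so this strategy wins.

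Hence $H_r$ is consistent, and it projects onto $H$. A witness in $H_r$ with at most $s$ nodes projects to a witness in $H$, so it projects injectively. The image contains some $K\in\mathcal K$. Add up the $K$-bits of the witness over the nodes of $K$. The sum is odd by construction. It is also even, because every edge contributes the same bit twice.

So all witnesses in $H_r$ have more than $s$ nodes, contradicting the choice of $(H,h)$. Therefore $\mathcal R$ is equivalent to $\forall x\,\varphi'$.

*Syntax.* It remains to express a pattern $(C,c)$ of treewidth at most two. Label each node with the conjunction of its data test and the tests $\langle a\cap\epsilon\rangle$ for its loops. Label each adjacent pair with the intersection of its labels and inverse labels. Such labels can be reversed by reversing concatenations and inverting letters.

While $C$ has at least two nodes, it has two nodes of degree at most two, so it has one, $u$, different from $c$. Let $\zeta$ be the label of $u$.

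- If $u$ has degree one, delete it and conjoin $\langle\alpha.[\zeta]\rangle$ to the label of its neighbour, where $\alpha$ labels the edge towards $u$.
- If $u$ has degree two, replace its edges $\alpha,\beta$ by one edge $\alpha.[\zeta].\beta$, intersected with any existing parallel edge.

Each step preserves the meaning and produces a connected minor. The final label of $c$ is the required expression. ∎

### 3.3 Limits of the characterization

By Theorem 11, node constraints that can be written without negation, and can also be written without stars, can be written without either. This fails for path constraints.

**Theorem 12.** *There is a set $\mathcal R$ of positive path constraints that is equivalent to a star-free set, but is not equivalent to any sentence $\forall x_1\dots\forall x_k\,\varphi$ with $\varphi$ existential positive, for any $k$.*

*Proof.* Use edge labels $l,s,m$, and put
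$$\tau=\epsilon\cup l\cup l^-,\qquad \delta=\langle l^{1,3}\cap\epsilon\rangle\vee\langle s\cap(\epsilon\cup l^-\cup l.l)\rangle,$$
$$\mathcal R=\Big\{\tau,\ \ \tau.\big[\delta\vee\big\langle[\langle m\rangle].s.s^*.[\langle m\rangle]\big\rangle\big].\tau\Big\}.$$
If $\tau$ holds everywhere and $\delta$ nowhere, then $l$ is a strict linear order and $s$ is part of its successor relation. In that case $s.s^*$ coincides with $l\cap\overline{(\epsilon\cup l).[\neg\langle s\rangle].l}$. This substitution gives an equivalent star-free set.

Suppose $\mathcal R$ is equivalent to $\forall x_1\dots\forall x_k\,\varphi$, where $\varphi$ has $n$ quantifiers. Put $M=2n+3$. Let $B$ have nodes $0,\dots,(k+1)M$, all with the same data value, ordered by $l$, with $m$-loops at the multiples of $M$. Give it all successor edges except the middle one in each of the $k+1$ intervals. Then $B$ is inconsistent.

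Any $k$-tuple $\bar b$ avoids the interior of some interval. Restoring the missing edge there gives a consistent graph, in which $\varphi(\bar b)$ has at most $n$ witnesses. Choose an interior node $u$ of the interval that is not a witness. Keeping their order, pack the interior witnesses below $u$ against the left endpoint and those above $u$ against the right endpoint. This preserves all edges among $\bar b$ and the witnesses, and does not use the restored edge. So $B\models\varphi(\bar b)$ for every $\bar b$, a contradiction. ∎

Next we show that Corollary 6 needs contractions, unless P = UP. Recall that UP is the class of NP languages with at most one witness per input.

**Theorem 13.** *For every $L\in\mathrm{UP}$ there are a schema and a first-order constraint such that every database has a unique subset repair and $L$ reduces in polynomial time to ∃SUBSET-REPAIR.*

*Proof.* Encode non-empty binary words using relations $<$, First, Last, Succ, $P_0$ and $P_1$. By the counting version of Fagin's theorem (Saluja, Subrahmanyam, & Thakur, 1995), there is a first-order sentence $\theta$ with additional relations $\bar W$ such that the encoding of a word has exactly one expansion satisfying $\theta$ if the word is in $L$, and none otherwise. Call these expansions *solutions*.

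A *clash* is any of the following: two distinct First nodes, a node with two distinct successors, a Last node with a successor, or a node in both $P_0$ and $P_1$. The constraint says that the database is a solution or has a clash.

Clashes persist in unions. If the union of two solutions has no clash, they encode the same word on the same nodes, so they are equal. The constraint is thus closed under unions.

Given a word, add all possible $\bar W$-facts to its encoding. The result has no clash, and any solution inside it encodes the same word. Its repair is therefore non-empty exactly when the word is in $L$. ∎

## 4 Related Work

LAV dependencies are known to have unique subset repairs computable in polynomial time (ten Cate, Fontaine, & Kolaitis, 2012). Abriola et al. (2022) proved the same for positive node constraints, and Pardal et al. (2024) extended their analysis to preferred repairs. These works go from syntax to good behaviour, and ours goes in the opposite direction. Earlier structural characterizations of dependencies in the finite concern schema mappings, with separate source and target and closure under target homomorphisms (ten Cate & Kolaitis, 2009), or assume a locality property with explicit size bounds (Console, Kolaitis, & Pieris, 2021).

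Sankaran (2016) introduced preservation under *$k$-ary homomorphic coverings*: a structure is a model whenever each of its $k$-tuples lies in the image of a homomorphism from a model. He showed that this corresponds to positive $\forall^k\exists^*$ sentences on classes with a bounded substructure property. Over all finite structures, the case $k=0$ is Rossman's theorem. Theorem 5 proves the case $k=1$. Theorem 12 refutes every case $k\ge2$, since positive path constraints are preserved under these coverings. Bogaerts, ten Cate, McLean and Van den Bussche (2024) characterized homomorphism preservation in the star-free calculus of relations, the $k=0$ counterpart of Theorem 11.

Our proofs borrow several ideas.

- Lemma 7 is a decorated form of the finite co-retract construction of Rossman (2008), proved here by eliminating one quantifier block at a time.
- Lemmas 8 and 9 follow the method of acyclic and free covers of Otto (2012), also used by Canavoi and Otto (2021). Otto (2013) applied it to guarded negation of bounded width. Our blocks contain the whole database and have unbounded size.
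- Preservation theorems within GNFO, in the spirit of our second stage, appear in Bárány, Benedikt and ten Cate (2018).
- The parity construction in Theorem 11 is that of Cai, Fürer and Immerman (1992). Rossman (2025) used it to control the shape of existential positive rewritings.
- Theorem 12 adapts the orders with a partial successor used by Tait (1959) and by Dawar and Sankaran (2021).

## 5 Conclusions

For first-order constraints over finitely many data values, unique subset repairs and closure under contractions force a simple syntax. They also guarantee that repeated deletion of violations computes the repair. Table 1 summarizes the results.

| Constraint | Closed under | Equivalent to | Subset repair (fixed constraint) |
|---|---|---|---|
| First-order | unions | not characterized | can be as hard as any UP problem (Th. 13) |
| First-order | unions, contractions | disjunctive LAV dependencies (Th. 5) | PTime |
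| First-order | unions, contractions, insertions | one node dependency (Th. 5) | PTime |
| Star-free Reg-GXPath | unions, contractions, insertions, components | one positive star-free node constraint (Th. 11) | PTime |

*Table 1: Results for finite databases with $\Sigma_n$ finite.*

We do not know whether conditions (1) and (2) of Theorem 11 remain equivalent when $\mathcal R$ uses stars, or when it compares values from an infinite $\Sigma_n$. Our proof also gives no explicit bound on the size of the rewriting.

## 6 Appendix

### Proof of Lemma 7

A formula has *level 0* if it is a Boolean combination of basic formulas. Let $\mathsf E_{j+1}$ consist of the formulas $\exists\bar y\,\theta$ with $\theta$ of level $j$, and say that their Boolean combinations have *level $j+1$*. Up to equivalence, $\mathsf E_j$ is closed under disjunction, and every formula lies in $\mathsf E_j$ for all large $j$. Call a partial function *strict* if it preserves all literals on its domain.

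**The construction.** Fix $m$. A *template* $(C,S,i)$ consists of a complex $C$ on a subset of $[m]$, a set $S$ of its nodes, and an index $i\in[m+1]$.

Obtain $\Delta_m(X)$ from $X$ by adding, for every template and every map $h:C\to X$, a fresh copy of $C\setminus S$, called a *piece*. The new faces are the images of the faces of $C$ under the function that is $h$ on $S$ and the copying function elsewhere. Let $\pi$ fix $X$ and send the copy of $c$ to $h(c)$. Then $X$ is an induced subcomplex and $\pi$ is a map.

Each node has one of finitely many *sorts* and a tuple of *coordinates* in $X$. A node of $X$ has sort "old" and is its own coordinate. The copy of $c$ has sort $(C,S,i,c)$, and its coordinates are the values of $h$. The admissible coordinates for each sort are defined by a conjunction of literals, and $\pi$ selects one coordinate.

**Claim.** *Let $\theta\in\mathsf E_1$ and let $m$ be large. Uniformly in $X$ and its decoration:*

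*(a) for each choice of sorts, $\Delta_m(X)\models\theta(\bar z)$ is expressed in $X$ by a level-0 formula in the coordinates of $\bar z$;*

*(b) "$\Delta_m(X)\models\theta(\bar x)$ for some $\bar x$ with $\pi(\bar x)=\bar a$" is expressed in $X$ by a level-0 formula in $\bar a$.*

By disjunctive normal form we may assume $\theta(\bar z)=\exists\bar y\,(\alpha\wedge\neg\beta)$, where $\alpha$ is a conjunction of literals and $\beta$ is basic. Take $m\ge2|\bar z|+|\bar y|$, and let $n$ exceed both $m$ and the number of quantifiers in $\beta$.

For (a), let $\bar z$ in $\Delta_m(X)$ and $\bar z'$ in $\Delta_m(X')$ have the same sorts. Suppose that their coordinates satisfy the same basic formulas with at most $n$ quantifiers. There are finitely many such formulas up to equivalence, so it suffices to show that $\theta(\bar z)$ implies $\theta(\bar z')$.

Let $A,A'$ be the sets of coordinates and $f:A\to A'$ the induced bijection. By assumption, both $f$ and $f^{-1}$ extend strictly to any $n$ further nodes of $X$ and $X'$, respectively. Let $O,O'$ be the unions of the pieces that meet $\bar z,\bar z'$. A face that meets $O$ lies in $A\cup O$, and likewise for $O'$. So $f$ extends to an isomorphism $A\cup O\to A'\cup O'$ that sends $\bar z$ to $\bar z'$.

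Choose witnesses $\bar y$, and let $U$ be the set of entries of $\bar z\bar y$. Put $S=U\cap A$ and $U_1=U\setminus(A\cup O)$. Let $e:A\cup\pi(U)\to X'$ be a strict extension of $f|_A$.

If $U_1\ne\emptyset$, let $C$ be the complex induced on $S\cup U_1$. Then $\Delta_m(X')$ has $m+1$ pieces for $C$, $S$ and the map $e\pi$. Choose one that is disjoint from $O'$. Let $g$ be $f$ on $A\cup O$ and the copying function into this piece on $U_1$. Every face within $U$ lies in $A\cup O$ or in $S\cup U_1$, so $g$ is strict on $U$. Hence $\alpha(\bar z',g(\bar y))$ holds.

Suppose that $\beta(\bar z',g(\bar y))$ also holds, with a set $V$ of at most $n$ witnesses. Let $e':A'\cup\pi(V)\to X$ be a strict extension of $f^{-1}|_{A'}$. Define $g'$ on $A'\cup O'\cup g(U_1)\cup V$ to be $g^{-1}$ on $O'\cup g(U_1)$ and $e'\pi$ elsewhere. There are three kinds of faces in its domain:

- A face that meets $O'$ lies in $A'\cup O'$, where $g'=f^{-1}$.
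- A face that meets $g(U_1)$ is the $g$-image of a face of $C$ with the same decoration.
- On every other face, $g'=e'\pi$.

So $g'$ is strict, which gives $\beta(\bar z,\bar y)$, a contradiction. This proves (a).

For (b), run the same argument with the old nodes $\bar a$ in place of $\bar z$, and with $\bar x\bar y$ as witnesses. Since $\pi g=e\pi$ on $U$, the tuple $g(\bar x)$ projects to $f(\bar a)$, as required. This proves the claim.

We now prove the lemma by induction on $j$ with $\Phi\subseteq\mathsf E_j$. The case $j=1$ is part (b).

Let $\Phi\subseteq\mathsf E_{j+1}$ with $j\ge1$, and let $m$ be large. In each $\theta\in\Phi$, replace the innermost $\mathsf E_1$-subformulas using part (a). Replace the remaining quantifiers by disjunctions over sorts and quantifiers over admissible coordinates. This removes one level. Quantifying also the coordinates of the free variables shows that "$\Delta_m(Z')\models\theta(\bar z)$ for some $\bar z$ over $\bar a$" is expressed in every decorated complex $Z'$ by a formula of $\mathsf E_j$. Apply the induction hypothesis to these formulas to obtain $Z'\to X$, and take $Z=\Delta_m(Z')$ with the composite map. ∎

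### Proof of Lemma 8

We use the following elementary fact here and in the next proof.

**(F)** Suppose there is no induced cycle of length between 4 and $d+2$. A node outside an induced path $u_0,\dots,u_d$ that is adjacent to $u_0$ and $u_d$ is adjacent to every $u_i$.

By compactness it suffices to take $\omega$-saturated models $M,M'$ of $T$ that agree on block sentences, and to give a back-and-forth system between their decorated complexes.

For a finite set $H$ of nodes and $v\notin H$, consider the component of $v$ after $H$ is removed. Let $\partial_H(v)$ be the set of nodes of $H$ adjacent to some node of this component. Call $H$ *closed* if every $\partial_H(v)$ is a clique. Call $v$ *addable* if it is adjacent to all of $\partial_H(v)$. The empty set is closed. Adding an addable node $v$ keeps a set closed, since every boundary that changes lies in the clique $\partial_H(v)\cup\{v\}$.

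**Step 1.** *From any closed $H$, every node $v$ can be reached by finitely many such additions.*

We prove this for nodes $v\notin H$ with at least $j$ neighbours in $H$, by downward induction on $j=w+1,\dots,0$. Let $A$ be the set of neighbours of $v$ in $H$, and let $S=\partial_H(v)\supseteq A$.

If $|A|>w$, then by (T1) the cliques $S$ and $A\cup\{v\}$ lie in the same block, so $v$ is addable. If $A=S$, then $v$ is addable as well.

Otherwise choose $u_0\in S\setminus A$ and a shortest path $u_0,\dots,u_d=v$ with $u_1,\dots,u_d$ outside $H$. By (F), every node of this path is adjacent to all of $A$. We can now reach $u_1,\dots,u_d$ in turn by the induction hypothesis. Indeed, each $u_i$ is either already present or has the $j+1$ or more neighbours $A\cup\{u_{i-1}\}$ in the closed set built so far.

**Step 2.** Call a bijection $f:H\to H'$ between closed sets of $M$ and $M'$ *good* if it preserves all block formulas in both directions. The empty bijection is good. Good bijections are partial isomorphisms, since faces lie in blocks. By Step 1 and symmetry, it suffices to extend a good $f$ to an addable node $v$.

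Let $\bar s$ list $S=\partial_H(v)$, with images $\bar s'$ and $S'$. Let $B$ be a block containing $S\cup\{v\}$. Let $p(\bar x,y)$ be the set of local formulas true of $(\bar s,v)$ in $B$. It includes the inequalities $y\ne x_i$. For each $\theta\in p$, the tuple $\bar s'$ satisfies $\Diamond\exists y\,\theta$.

We look for a block $B'$ and a node $v'\notin H'$ such that $(\bar s',v')$ realizes $p$ in $B'$ and $\partial_{H'}(v')=S'$.

*Suppose $S$ is a face.* Fix $\ell$ and a formula $\theta\in p$ that implies the inequalities. Apply (T3) to $\exists y\,\theta$, with $|H'|+1$ blocks and length $2\ell$, and choose a witness in each block. After $S'$ is removed, each node of $H'\setminus S'$ is within distance $\ell$ of at most one witness. Hence some witness is at distance greater than $\ell$ from all of $H'\setminus S'$. By saturation there are $B'$ and $v'$ realizing $p$ such that no path avoiding $S'$ joins $v'$ to $H'\setminus S'$. They are as required.

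*Suppose $S$ is not a face.* Take any realization $B',v'$ of $p$, which exists by saturation. By (T1), $B$ and $B'$ are the only blocks containing $S$ and $S'$, respectively. We have $B\cap H=S$, because $v$ is adjacent to all of $B\cap H$. Since $f$ preserves lying in a common block in both directions, $B'\cap H'=S'$, and so $v'\notin H'$. The clique $\partial_{H'}(v')$ contains $S'$, so it lies in $B'$ and equals $S'$.

In both cases $v'$ is addable. It remains to check block formulas on a tuple $\bar c$ from $H\cup\{v\}$ that contains $v$. We may assume that $\bar c$ has no repetitions.

- If $\bar c$ is not within $S\cup\{v\}$, then neither it nor its image lies in a block.
- If $\bar c$ is a face tuple within $S\cup\{v\}$, then the truth of $\Diamond\theta(\bar c)$ is recorded in $p$ by the symbol $P_{\Diamond\theta}$.
- Otherwise $B$ and $B'$ are the only blocks containing $\bar c$ and its image, and the truth of $\theta(\bar c)$ is recorded in $p$.

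So the extension is good. ∎

### Proof of Lemma 9

We use two published results.

**Herwig (1995).** Every finite structure $Z$ in a finite relational vocabulary is an induced substructure of a finite structure $W$ such that every isomorphism between induced substructures of $Z$ extends to an automorphism of $W$.

**Otto (2012).** Let each element of a finite set $E$ act on a finite set $\Omega$ as a permutation of order at most two, and let $N\ge3$. There is a finite group $\Gamma$, generated by the elements of $E$ as distinct non-trivial involutions, to which the action extends and which has no coset cycle of length $2,\dots,N$.

Here $\Gamma[\alpha]$ is the subgroup generated by $\alpha\subseteq E$. A *coset cycle* is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_n}$ such that for all $i$,
$$g_{i+1}\in g_i\Gamma[\alpha_i]\quad\text{and}\quad g_i\Gamma[\alpha_{i-1}\cap\alpha_i]\cap g_{i+1}\Gamma[\alpha_i\cap\alpha_{i+1}]=\emptyset .$$
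By a *coset* we mean a set $g\Gamma[\alpha]$. The absence of short coset cycles has two consequences.

- **(G1)** $\Gamma[\alpha]\cap\Gamma[\beta]=\Gamma[\alpha\cap\beta]$. A counterexample $g$ would give the cycle $(1,\alpha),(g,\beta)$.
- **(G2)** If $3\le n\le N$ and cosets $C_i$, $i\in\mathbb Z_n$, satisfy $C_{i-1}\cap C_i\neq\emptyset$ for all $i$, then some three consecutive ones have a common element. Otherwise elements $g_i\in C_{i-1}\cap C_i$ would give a cycle.

**The construction.** Take $N$ large compared with the parameters in $T_0$. Apply Herwig's theorem to $Z$, with the relations $F_j$ and one unary predicate for each fibre of $\pi$. Let $\Omega$ be the set of embeddings $Z\to W$ obtained by restricting automorphisms of $W$. Call the images of faces under these embeddings *faces of $W$*. Each point $v$ in the image of an embedding satisfies exactly one fibre predicate, and this defines $\pi(v)$.

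If face tuples $\bar z,\bar z'$ have the same projection, then $\bar z\mapsto\bar z'$ is an isomorphism of induced substructures. Hence for every $\omega\in\Omega$ there is $\omega'\in\Omega$ with
$$\omega'(\bar z)=\omega(\bar z').\tag{$*$}$$

Let $E$ consist of the triples $e=(\{\omega,\omega'\},s_e,i)$, where $\omega,\omega'\in\Omega$ are possibly equal, $s_e\subseteq\omega(Z)\cap\omega'(Z)$ is a face, and $i\in[N]$. Such a triple acts on $\Omega$ by swapping $\omega$ and $\omega'$. Take $\Gamma$ from Otto's theorem, acting on the right. Fix $\omega_1\in\Omega$, and put
$$\omega_g=\omega_1\cdot g,\qquad\Gamma_v=\Gamma[\{e:v\in s_e\}].$$

The nodes of $Y$ are the pairs $(v,g\Gamma_v)$ with $v\in\omega_g(Z)$. This condition does not depend on the representative $g$, because a generator of $\Gamma_v$ only swaps two embeddings whose images both contain $v$. Put $\rho(v,g\Gamma_v)=\pi(v)$. For $g\in\Gamma$, let the block $B_g$ be the image of
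$$\iota_g(z)=\big(\omega_g(z),\ g\Gamma_{\omega_g(z)}\big).$$
Thus a node $(v,C)$ lies in $B_g$ exactly when $g\in C$.

The faces of $Y$ are the images of the faces of $Z$ under the maps $\iota_g$. A subset of a block is a face exactly when its first coordinates form a face of $W$. So each $\iota_g$ is an embedding, and $\rho\iota_g=\pi$.

**Axioms (T1) and (T2).** Suppose $B_g$ and $B_{g'}$ share nodes whose first coordinates form a set $s$. By (G1),
$$g^{-1}g'\in\Gamma[\{e:s\subseteq s_e\}].\tag{$**$}$$
If $g\ne g'$, then some $s_e$ contains $s$, so the shared nodes form a face.

The cosets of the nodes of a clique intersect pairwise. They have a common element, by induction on their number: the intersection of two of them is a coset by (G1), and it meets each of the others by (G2). So every clique lies in a block. By (G2) again, every cycle of length between 4 and $N$ has three consecutive nodes in a block, and hence has a chord.

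**Property (1).** Let $\bar y$ be a face tuple in $B_g$ whose first coordinates $\bar v$ list the set $s$. Let $\bar z$ be a face tuple with $\pi(\bar z)=\rho(\bar y)$. By $(*)$, some $\omega'\in\Omega$ sends $\bar z$ to $\bar v$. Put $e_i=(\{\omega_g,\omega'\},s,i)$. Then $\iota_{ge_i}(\bar z)=\bar y$ for every $i\in[N]$.

**Property (2).** We use induction on block formulas. If the relations used in $\theta$ are pulled back from $X$, then every $\iota_g$ is an embedding for them. Property (1) then gives the stated equivalence for $\Diamond\theta$. Its right-hand side depends only on $\rho(\bar y)$, so $P_{\Diamond\theta}$ is pulled back as well.

For (T3), choose $\bar z$ above so that it satisfies $\theta$. The $N$ blocks $B_{ge_i}$ then all satisfy $\theta(\bar y)$. Suppose that for some $i\ne j$, a path of length at most $N-2$ avoiding $\bar y$ joins $B_{ge_i}\setminus\bar y$ to $B_{ge_j}\setminus\bar y$.

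A shortest such path is induced. By (F), all its nodes are adjacent to all of $\bar y$, so each of its edges lies in a block together with $\bar y$. We obtain a sequence of blocks from $B_{ge_i}$ to $B_{ge_j}$ in which consecutive blocks share $\bar y$ and one further node. By $(**)$,
$$e_ie_j\in\Gamma[\{e:s\subsetneq s_e\}].$$
This set of generators contains neither $e_i$ nor $e_j$, so (G1) gives $e_ie_j=1$. That is impossible, since $e_i$ and $e_j$ are distinct involutions. Hence the instances of (T3) in $T_0$ hold. ∎
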